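\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The support of a quadratic module]{The support of a quadratic module
and the duality of semidefinite relaxations}
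\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm that computes the support $M\cap -M$ of any quadratic
module $M\subset\R[x_1,\dots,x_n]$ generated by finitely many polynomials
with real algebraic coefficients. For such input, Marshall's condition for
strong duality of semidefinite relaxations is therefore decidable, with no
compactness assumption. The algorithm rests on a local--global principle,
which makes semidefinite feasibility decidable over finitely generated
extensions of the real algebraic numbers. We also show that membership in
the support cannot be decided in elementary time.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g_i,h_j\in\R[x]=\R[x_1,\dots,x_n]$, and consider the polynomial
optimization problem (POP)
\begin{equation}\label{pop}
 \text{minimize } f(x)\quad\text{subject to}\quad
 g_1(x),\dots,g_\ell(x)\ge0,\quad h_1(x)=\dots=h_m(x)=0 .
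\end{equation}
Write $K$ for its feasible set, $\cI(K)$ for the ideal of polynomials
vanishing on $K$, and $I=\langle h_1,\dots,h_m\rangle$. Put $g_0=1$. The
quadratic module $M$ of \eqref{pop} consists of the polynomials
$\sum_{i=0}^\ell\sigma_ig_i+\sum_jr_jh_j$, where the $\sigma_i$ are sums of
squares and the $r_j$ are arbitrary. Requiring each summand to have degree at
most $k$ gives a cone $M_k$ in the space $\R[x]_k$ of polynomials of degree
at most $k$. For $k\ge\deg f$, the relaxations of Lasserre \cite{La} are the
mutually dual semidefinite programs (SDP)
\begin{align*}
 f_k^*&=\inf\{L(f)\mid L\colon\R[x]_k\to\R\text{ linear},\ L(1)=1,\
 L\ge0\text{ on }M_k\},\\
 q_k^*&=\sup\{q\in\R\mid f-q\in M_k\}.
\end{align*}
Marshall \cite{Ma03} obtained $f_k^*=q_k^*$, for relaxations formed modulo
$\cI(K)$, under the hypothesis
\begin{equation}\label{marshall}
 \cI(K)\subset M .
\end{equation}
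Sekiguchi, Takenawa and Waki \cite{STW} pointed out that \eqref{marshall} is
hard to verify. They worked with the stronger hypothesis $\cI(K)=I$, and gave
algorithms to test it and to compute $\cI(K)$. Josz and Henrion \cite{JH}
later proved strong duality in the presence of a ball constraint.

Condition \eqref{marshall} says that $\cI(K)$ equals the ideal
\[
 \fa=M\cap-M,
\]
the \emph{support} of $M$. This ideal consists of the equations that can be
derived from the constraints with sums of squares. It also governs flat
truncation, as Baldi and Mourrain showed \cite{BM}. Real radicals and
vanishing ideals can be computed in several ways \cite{Ne,STW,BM2}, but we
know of no earlier algorithm for $\fa$ or for \eqref{marshall}. The known
decision procedures for quadratic modules treat other questions, notably
membership in one variable \cite{Au} and the Archimedean property
\cite{Ca,Wa}. It is easy to list the elements of $\fa$. The difficulty is to
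recognize when the list generates the ideal.

We prove that $\fa$ can be computed whenever the constraints have real
algebraic coefficients (Theorem~\ref{main}). In particular \eqref{marshall}
is decidable for such constraints (Corollary~\ref{decide}). The method is a
form of facial reduction \cite{BW}, carried out at prime ideals. Each step
requires solving an SDP over a function field, in which a matrix has to be
positive at all orderings at once. We prove a local--global principle for
such problems (Theorem~\ref{lg}) and deduce that they are decidable
(Theorem~\ref{face}). By contrast, polynomial equations over a real rational
function field are undecidable \cite{De}. Our principle extends to arbitrary
linear matrix inequalities the criterion of Br\"ocker and Prestel for weak
isotropy \cite{Br,PD}, in the form with prime divisors due to Sch\"ulting
\cite{Sch}. Another precedent is the decision procedure of Acquistapace,
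Andradas and Broglia for separating semialgebraic sets \cite{AAB}.

The support turns out to be much more complicated than a real radical, whose
generators have at most doubly exponential degree \cite{Ne}. We show that
the degrees of generators of $\fa$ admit no bound in terms of $n,\ell,m$ and
the degrees of the constraints, and that membership in $\fa$ cannot be
decided in elementary time (Theorem~\ref{lower}).

Section 2 relates the support to duality and states the main theorem.
Section 3 treats semidefinite systems over function fields. The algorithms
are in Section 4, and the lower bounds are in Section 5.

\section{Duality}

Elements of $\fa$ may be added to \eqref{pop} as equality constraints without
changing $K$ or $M$. The next proposition describes what this achieves. It
is essentially known; compare \cite{Ma03}, \cite[Chapter 4]{Ma08} and
\cite{BM}. We include the proof at the end of the section.

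\begin{proposition}\label{closed}
The following conditions are equivalent.
\begin{enumerate}
\item The ideal $\fa$ is radical.
\item $M$ is generated by a finite system of constraints for which every
$M_k$ is closed.
\end{enumerate}
Under {\rm(1)}, such a system is obtained by adding to the equalities a
Gr\"obner basis of $\fa$ for a degree-compatible order. If $K\ne\emptyset$,
this system has $f_k^*=q_k^*$ for all $f$ and all $k\ge\deg f$, and $q_k^*$
is attained whenever it is finite.
\end{proposition}

Our main result makes this effective. It is proved in Section 4.

\begin{theorem}\label{main}
There is an algorithm which, given polynomials $g_1,\dots,g_\ell$ and
$h_1,\dots,h_m$ with real algebraic coefficients, computes generators of
$M\cap-M$.
\end{theorem}

\begin{corollary}\label{decide}
For constraints with real algebraic coefficients, condition \eqref{marshall}
and the conditions of Proposition~\ref{closed} are decidable. When the latter
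hold, a system as in Proposition~\ref{closed}\,{\rm(2)} can be computed.
\end{corollary}

\begin{proof}
Compute $\fa$ by Theorem~\ref{main} and $\cI(K)$ by \cite{Ne} or \cite{STW}.
Then use Gr\"obner bases to compare $\fa$ with $\cI(K)$ and with
$\sqrt{\fa}$.
\end{proof}

\begin{example}
Condition \eqref{marshall} cannot be read off at the individual points of
$K$. In $\R[x,y,z]$ take the equality $z^2=0$ and the inequalities given by
$z$, $(x-1)z$, $(y-1)z$ and $-xyz$. Then $K$ is the plane $z=0$. At each of
its points, one inequality is a positive multiple of $z$ and another is a
negative multiple. However, an identity
\[
 \sigma_1+\sigma_2(x-1)+\sigma_3(y-1)-\sigma_4xy=0
\]
forces all the sums of squares $\sigma_i$ to vanish, because the leading
exponents of the four terms differ modulo $2$. Hence
$\fa=\langle z^2\rangle$ and \eqref{marshall} fails. This parity argument is
the usual one for non-Archimedean modules \cite{PD}.
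\end{example}

\begin{proof}[Proof of Proposition~\ref{closed}]
Assume (1) and add the Gr\"obner basis. Then $\fa_k=\fa\cap\R[x]_k$ lies in
$M_k$. The cone $M_k/\fa_k$ is the image of the quadratic map
$(q_{ij})\mapsto\sum q_{ij}^2g_i$. Here the number of indices is bounded, and
$q_{ij}$ ranges over the polynomials with $\deg(q_{ij}^2g_i)\le k$, taken
modulo $(\fa:g_i)$. If $\sum q_{ij}^2g_i\in\fa$, then each summand lies in
$\fa$, so $(q_{ij}g_i)^2\in\fa$ and $q_{ij}g_i\in\fa$. The map is thus
homogeneous with no nontrivial zero. It is therefore proper, and $M_k$ is
closed. If $K\ne\emptyset$, the functionals with $L(1)>0$ are dense in the
dual cone of $M_k$. So $f-q\in M_k$ for every real $q\le f_k^*$, which gives
the last assertion.

Assume (2), and let $p^2\in\fa$. For all $\eps>0$, the polynomials
\[
 \eps\pm p=\eps\Bigl(1\pm\frac{p}{2\eps}\Bigr)^2-\frac{p^2}{4\eps}
\]
lie in one fixed $M_k$. Closedness gives $p\in\fa$.
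\end{proof}

\section{Semidefinite systems and valuations}

The main result of this section is Theorem~\ref{lg}, which reduces strict
feasibility over a function field to divisorial valuations.
Proposition~\ref{certificate} then turns infeasibility into a finite
certificate.

Let $R$ be the field of real algebraic numbers. All fields below contain $R$,
and all valuations are trivial on $R$. A \emph{function field} is a finitely
generated extension $F$ of $R$, and $\dim F$ is its transcendence degree. A
valuation of $F$ is \emph{divisorial} if its value group is $\Z$ and its
residue field has transcendence degree $\dim F-1$. Equivalently, its ring is
the localization of a finitely generated $R$-algebra with fraction field $F$
at a nonzero principal prime ideal. An ordering is \emph{compatible} with a
valuation if the valuation ring is convex. Such orderings exist exactly when
the residue field is real.

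We use the following facts; see \cite{EP} for general valuation theory.
\begin{enumerate}
\item[(F1)] The orderings compatible with a valuation are exactly those that
extend to the henselization. In rank one, a field is dense in its
henselization.
\item[(F2)] (Pfister; see \cite{PD}) In a field of transcendence degree $d$
over $R$, every sum of squares is a sum of $2^d$ squares.
\item[(F3)] (Ax--Kochen--Ershov; see \cite{KP,Ku}) Let $H_0\subset H$ be
valued fields of residue characteristic zero, with $H_0$ henselian. If the
residue field and the ordered value group of $H_0$ are existentially closed
in those of $H$, then $H_0$ is existentially closed in $H$.
\end{enumerate}

Let $V$ be a finite-dimensional vector space over a field. We identify the
space $S^2V$ of symmetric tensors with the symmetric matrices, and call a
finite sum $\sum q_jq_j^T$ a \emph{sum of squares}. For a subspace
$W\subset S^2V$ put
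\[
 \Phi(W)=\{q\in V\mid qq^T+\text{(some sum of squares)}\in W\}.
\]
This is a subspace, by the parallelogram law. We call $W$ \emph{full} if
$\Phi(W)=V$. A matrix is \emph{totally definite} if it is positive definite
at every ordering of the field. We call $W$ \emph{full at a valuation} $v$ if
some element of $W$ is positive definite at every ordering compatible with
$v$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item $W$ is full if and only if it contains a totally definite matrix.
\item If the image of $W$ in $S^2(V/\Phi(W))$ is full, then $W$ is full.
\item Let $v$ be a rank one valuation of the ground field $F$, with
henselization $F^h$. If $W\otimes F^h$ is full, then $W$ is full at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over a nonreal field $-1$ is a sum of squares, so every $W$ is full and all
three statements are trivial. Let the field be real.

(1) If $W$ is full, it contains a matrix $\sum q_jq_j^T$ whose $q_j$ span
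$V$. Conversely, a totally definite matrix is congruent to a diagonal matrix
of nonzero sums of squares, so it has this form.

(2) Put $U=\Phi(W)$. Choose $G_0\in W\cap S^2U$ totally definite on $U$, and
$G_1\in W$ with totally definite image in $S^2(V/U)$. The Schur complement of
the latter block in $G_1+\mu G_0$ has the form $E+\mu G_0$. It is totally
definite for $\mu=1+\tr((G_0^{-1}E)^2)$.

(3) We may assume that $F^h$ is real. Approximate a totally definite element
of $W\otimes F^h$ by an element of $W$, so closely that the leading principal
minors change only by units of residue $1$. These units are squares in $F^h$.
Now apply (F1).
\end{proof}

\begin{lemma}[Hensel]\label{hensel}
Let $(O,\fm)$ be a complete Noetherian local $R$-algebra and $G$ a symmetric
matrix over $O$. Suppose $G\equiv BB^T$ modulo $\fm$, where $B$ has full row
rank modulo $\fm$. Then $G=B'B'^T$ for some $B'\equiv B$ modulo $\fm$.
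\end{lemma}

\begin{proof}
Let $C$ be a right inverse of $B$, and suppose $E=G-BB^T$ has entries in
$\fm^j$. Replacing $B$ by $B+\frac12EC^T$ gives an error with entries in
$\fm^{2j}$. Iterate.
\end{proof}

\begin{example}
It is not enough to test the orderings one at a time. Over $R(x,t)$ let
\[
 W=\{\diag(a,\ b,\ t^2b-xa,\ t^2a+xb)\mid a,b\in R(x,t)\}.
\]
The choice $(a,b)=(t^2,2x)$ is positive definite at all orderings with $x>0$,
and $(-2x,t^2)$ at all orderings with $x<0$. Yet $W$ is not full at the
$t$-adic valuation $v$. A compatible ordering with $x>0$ forces
$v(a)\ge v(b)+2$, and one with $x<0$ forces $v(b)\ge v(a)+2$.
\end{example}

From now on $F$ is a function field with $d=\dim F\ge1$, and
$W\subset S^2F^r$ is spanned by $W_1,\dots,W_s$. The next proof approximates
an arbitrary valuation by simple ones, in the spirit of \cite{KP}.

\begin{proposition}\label{divisorial}
If $W$ is full at every divisorial valuation, then it is full at every
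nontrivial valuation.
\end{proposition}

\begin{proof}
A nontrivial valuation of $F$ has a coarsening of rank one, and coarsening
enlarges the set of compatible orderings. So let $v$ have rank one, value
group $\Gamma\subset\R$ and real residue field $\kappa$.

Let $S\subset F^\times$ be finite. By resolution of singularities \cite{Hi},
$v$ dominates a regular local ring $O_S$ of a model of $F$, with regular
parameters $t_1,\dots,t_e$, such that for each $a\in S$ either $a$ or $1/a$
is a unit times a monomial in the $t_i$. If $\Gamma\cong\Z$, we use only sets
$S$ containing a fixed uniformizer of $v$. That element is then a unit times
one of the parameters, which we number last.

Let $v_S$ be the valuation of the flag
$\langle t_1\rangle\subset\langle t_1,t_2\rangle\subset\cdots$. Its value
group is $\Z^e$ with the lexicographic order, and $v_S(t_e)$ is the least
positive element. Its residue field $\kappa_S$ is that of $O_S$, a subfield
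of $\kappa$. The $t_1$-adic valuation is a divisorial coarsening of $v_S$, so
$W$ is full at $v_S$. By (F1) and (F2), the henselization $H_S$ of $(F,v_S)$
satisfies the existential sentence
\begin{equation}\label{sentence}
 \exists\,c_1,\dots,c_s,\ \exists\,B\text{ of size }r\times2^dr:\qquad
 \textstyle\sum c_iW_i=BB^T,\quad\det BB^T\ne0 .
\end{equation}
Let $H$ be the ultraproduct of the $H_S$, for an ultrafilter containing all
sets $\{S\mid S\supset S_0\}$. It is henselian and satisfies
\eqref{sentence}. For $a\in S$ the values $v_S(a)$ and $v(a)$ have the same
sign. Hence the valuation of $H$ extends $v$, and $H$ contains the
henselization $F^h$ of $(F,v)$. By Lemma~\ref{basic}\,(3) it suffices to
check the hypotheses of (F3) for $F^h\subset H$.

The residue field of $H$ is the ultraproduct of the $\kappa_S$. It lies
between $\kappa$ and an ultrapower of $\kappa$, so $\kappa$ is existentially
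closed in it.

Let $\Gamma'$ be the value group of $H$. The homomorphisms
$v_S(t_i)\mapsto v(t_i)$ induce a group homomorphism from $\Gamma'$ to an
ultrapower of $\Gamma$, which is the diagonal map on $\Gamma$. Hence
$\Gamma'/\Gamma$ is torsion free, and any finite subset of $\Gamma'$ lies in
a subgroup $\Gamma\oplus\Z\xi_1\oplus\dots\oplus\Z\xi_p$. We need a
retraction of this subgroup onto $\Gamma$ that preserves the signs of
finitely many given elements $\gamma+a\cdot\xi$, with $\gamma\in\Gamma$ and
$0\ne a\in\Z^p$. These sign conditions are consistent strict linear
inequalities in $\xi$, so they define a nonempty open subset of $\R^p$. If
$\Gamma$ is dense in $\R$, that subset meets $\Gamma^p$. If $\Gamma\cong\Z$,
then $\Gamma$ is convex in $\Gamma'$ by our numbering of the parameters. So
$\gamma+a\cdot\xi$ has the sign of $a\cdot\xi$, and we take a large multiple
of an integer solution of the homogeneous inequalities.
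\end{proof}

Choose a domain $A=R[x_1,\dots,x_\nu]$ with fraction field $F$ that contains
the entries of the $W_i$. For a prime $\fp$ of $A$, let $W(\fp)$ be the span
of the images of the $W_i$ over the residue field $\kappa(\fp)$.

\begin{lemma}\label{lift}
Let $v$ be a valuation of $\kappa(\fp)$ with real residue field, nonnegative
on $A$ and with center $\fq$. If $W(\fq)$ is full, then some $A$-linear
combination $G$ of the $W_i$ is positive definite at all orderings compatible
with $v$, and $v(\det G)=0$.
\end{lemma}

\begin{proof}
Clear denominators in a totally definite element of $W(\fq)$ by a square, and
lift the coefficients to $A$. At every compatible ordering, the leading
principal minors of $G$ are units with positive residue.
\end{proof}

We next glue local solutions by means of high powers of suitable functions.
A comparable device is used in \cite{EMT} for polynomials with positive
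coefficients.

\begin{proposition}\label{glue}
Suppose that $W$ is full at every nontrivial valuation, and that $W(\fp)$ is
full for every prime $\fp\ne0$ of $A$. Then $W$ is full.
\end{proposition}

\begin{proof}
We may assume that $F$ is real. Its orderings form a compact space $X$, in
which the sets $\{a>0\}$ are open and closed. Put $c=2+\sum x_i^2$. For
$\alpha\in X$ and $a\in F$ define
\[
 \lambda_\alpha(a)=\inf\{i/j\mid i\in\Z,\ j\ge1,\ |a|^j\le c^i\text{ at }
 \alpha\}\in[-\infty,\infty].
\]
This is monotone in $|a|$, and $\lambda_\alpha(1/a)=-\lambda_\alpha(a)$. Fix
$\alpha$, and let $C=\{\beta\in X\mid\lambda_\beta=\lambda_\alpha\}$. The set
$O=\{a\mid\lambda_\alpha(a)<\infty\}$ is a valuation ring containing $A$, and
it is convex for every $\beta\in C$.

\emph{Step 1. Some $G\in W$ is positive definite on $C$, with the entries of
$G$ and $G^{-1}$ in $O$.}

If $O\ne F$, the center of $O$ on $A$ is nonzero, and Lemma~\ref{lift}
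applies.

If $O=F$ and $\alpha$ is non-Archimedean, then $c$ is infinitely large at
$\alpha$. So $\{a\mid\lambda_\alpha(a)\le0\}$ is a valuation ring that omits
$c$ and is convex for every $\beta\in C$. By hypothesis $W$ is full at this
valuation.

If $\alpha$ is Archimedean, then $a>0$ at $\alpha$ implies
$\lambda_\alpha(1+a)>\lambda_\alpha(1-a)$, which implies $a>0$ at every
$\beta\in C$. Hence $C=\{\alpha\}$. By hypothesis, at each $R$-point of
$\operatorname{Spec}A$ some linear combination of the $W_i$ is positive
definite. By Tarski's principle the same holds at each $\R$-point, in
particular at the embedding $A\subset\R$ given by $\alpha$. The coefficients
can be taken rational. This completes Step 1.

\emph{Step 2.} Put $G_\alpha=G/(1+\tr G^2)$. Then $G_\alpha\succeq-1$ on all
of $X$, where scalars stand for multiples of the identity matrix. Choose an
integer $N_\alpha>\lambda_\alpha(\tr G_\alpha^{-1})$. The open and closed set
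\[
 U_\alpha=\{\beta\in X\mid G_\alpha\succ c^{-N_\alpha}\text{ at }\beta\}
\]
contains $C$. We claim that there is a nonzero sum of squares $p_\alpha\in F$
with
\begin{equation}\label{peak}
 p_\alpha>1\text{ at }\alpha,\qquad
 p_\alpha<c^{-1}\text{ on }X\setminus U_\alpha .
\end{equation}
If $U_\alpha=X$, take $p_\alpha=2$. Otherwise let $\beta\notin U_\alpha$.
Then $\lambda_\alpha(a)<\lambda_\beta(a)$ for some $a\in F^\times$. Choose
$i,j$ with $\lambda_\alpha(a)<(i-1)/j$ and $(i+1)/j<\lambda_\beta(a)$. The
element $b=a^j/c^i$ satisfies $|b|\le c^{-1}$ at $\alpha$ and $|b|>c$ at
$\beta$. By compactness there are $b_1,\dots,b_e$ of this kind such that, at
each point of $X\setminus U_\alpha$, some $|b_i|$ exceeds $c$. Then
$p_\alpha=(\sum b_i^{2e})^{-1}$ satisfies \eqref{peak}.

\emph{Step 3.} Finitely many of the sets $\{p_\alpha>1\}\subset U_\alpha$
cover $X$, say those with $\alpha\in T$. Let $N=\max_{\alpha\in T}N_\alpha$,
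and consider $\sum_{\alpha\in T}p_\alpha^jG_\alpha\in W$. At any $\beta\in X$,
the terms with $\beta\in U_\alpha$ are positive definite, and at least one of
them exceeds $c^{-N}$. Each of the other terms is at least $-c^{-j}$. Since
$c\ge2$, the sum is totally definite as soon as $2^{j-N}>|T|$.
\end{proof}

\begin{theorem}\label{lg}
Let $F$ be a function field with $\dim F\ge1$. A subspace of $S^2F^r$ is full
if and only if it is full at every divisorial valuation of $F$.
\end{theorem}

\begin{proof}
Necessity is clear. We prove sufficiency by induction on $d=\dim F$. By
Proposition~\ref{divisorial}, $W$ is full at every nontrivial valuation. Call
a prime $\fp$ of $A$ \emph{bad} if $W(\fp)$ is not full. We show, for
$e=0,\dots,d-1$ in turn, that some nonzero $a_e\in A$ lies in every bad prime
of dimension at most $e$. The theorem then follows from
Proposition~\ref{glue}, applied to $A[1/a_{d-1}]$. Note that every element of
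$W$ is, up to a nonzero square factor, an $A$-linear combination of the
$W_i$.

Let $e=0$. The bad closed points form a semialgebraic set $T\subset R^\nu$.
Suppose it is Zariski dense. Then it has local dimension $d$ at some point
$p$. So there is an ultrafilter on $T$ containing all neighborhoods of $p$
and all sets $\{a\ne0\}$ with $0\ne a\in A$. It defines an ordering of $F$ at
which no element of $W$ is positive definite. At this ordering
$\sum(x_i-p_i)^2$ is a nonzero infinitesimal, so the ordering is compatible
with a nontrivial valuation. This is a contradiction.

Let $1\le e<d$, and put $u=a_{e-1}^{-2}+\sum x_i^2$. Let $T$ be the set of
bad primes of dimension $e$ not containing $a_{e-1}$. For $\fp\in T$, the
induction on $d$ gives a divisorial valuation $v_\fp$ of $\kappa(\fp)$ at
which $W(\fp)$ is not full. Its residue field is real. If $v_\fp(u)\ge0$,
then $v_\fp$ is nonnegative on $A[1/a_{e-1}]$. Its center then has dimension
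less than $e$ and omits $a_{e-1}$, so it is not bad. This contradicts
Lemma~\ref{lift}. Hence $v_\fp(u)<0$ for all $\fp\in T$.

Suppose that the primes in $T$ have zero intersection. Take an ultrafilter on
$T$ containing all sets $\{\fp\mid a\notin\fp\}$ with $0\ne a\in A$. Then $F$
embeds in the ultraproduct of the $\kappa(\fp)$, and the $v_\fp$ induce a
valuation $v$ of $F$. It is nontrivial because $v(u)<0$. So some $A$-linear
combination $G$ of the $W_i$ is positive definite at all orderings compatible
with $v$. For each $\fp\in T$, choose an ordering compatible with $v_\fp$ at
which the image of $G$ is not positive definite. The ultraproduct of these
orderings restricts to an ordering of $F$ that is compatible with $v$ and at
which $G$ is not positive definite. This is a contradiction. Thus the primes
in $T$ contain a common element $a\ne0$, and we put $a_e=a\,a_{e-1}$.
\end{proof}

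It remains to detect an obstruction at one divisorial valuation. Let $L$ be a
discretely valued field with ring $O$ and uniformizer $t$, and let
$W'\subset S^2L^{r'}$ with $r'\ge1$. Define lattices
$\Lambda_0=O^{r'}\supset\Lambda_1\supset\cdots$ by
\begin{equation}\label{chain}
\begin{split}
 \overline W_j&=\text{image of }W'\cap S^2\Lambda_j\text{ in }
 S^2(\Lambda_j/t\Lambda_j),\\
 \Lambda_{j+1}&=\text{preimage of }\Phi(\overline W_j)\text{ in }\Lambda_j .
\end{split}
\end{equation}

\begin{lemma}\label{lattice}
Let $\hat L$ be the completion of $L$. Then $\Phi(W'\otimes\hat L)=0$ if and
only if $\Lambda_j\subset t\Lambda_0$ for some $j$.
\end{lemma}

\begin{proof}
The construction commutes with completion, so let $L$ be complete. Suppose
that $\sum q_iq_i^T\in W'$ with some $q_i\ne0$. After scaling, all $q_i$ lie
in $\Lambda_0$ and not all lie in $t\Lambda_0$. By induction they lie in
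every $\Lambda_j$, so no $\Lambda_j$ is contained in $t\Lambda_0$.

Conversely, suppose that no $\Lambda_j$ is contained in $t\Lambda_0$, and put
$\Lambda=\bigcap\Lambda_j$. For each $N$ the images of the $\Lambda_j$ in
$\Lambda_0/t^N\Lambda_0$ stabilize, and by completeness the stable image is
that of $\Lambda$. Thus $\Lambda_j\subset\Lambda+t^N\Lambda_0$ for large $j$
(Chevalley's lemma). In particular $\Lambda\ne0$. Extend a basis of $\Lambda$
to a basis of $L^{r'}$, and write matrices in the corresponding block form.

The linear map $G\mapsto(G_{12},G_{22})$ on $W'$ has a linear section on its
image. Hence there is $N\ge1$ with the following property. If $G\in W'$ and
$G_{12},G_{22}$ have entries in $t^NO$, then $G$ is congruent modulo $tO$ to
some $G'\in W'$ with $G'_{12}=0$ and $G'_{22}=0$.

For large $j$ we have $\Lambda_j=\Lambda\oplus\Lambda'$, where $\Lambda'$
consists of combinations of the added basis vectors with coefficients in
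$t^NO$. Since $\Lambda\subset\Lambda_{j+1}$, some $G\in W'\cap S^2\Lambda_j$
is congruent modulo $tS^2\Lambda_j$ to a sum $\sum q_iq_i^T$ in which the
$q_i\in\Lambda_j$ include a basis of $\Lambda$. Then $G_{12},G_{22}$ have
entries in $t^NO$, and $G_{11}\equiv BB^T$ modulo $t$ with $B$ of full row
rank modulo $t$. By Lemma~\ref{hensel}, the corresponding $G'$ is a sum of
squares of vectors that are not all zero. So $\Phi(W')\ne0$.
\end{proof}

\begin{proposition}\label{certificate}
If $W$ is not full, there are a finite extension $L$ of $F$, a divisorial
valuation of $L$ and a linear surjection $\pi\colon L^r\to L^{r'}$, with
$r'\ge1$, such that the lattices \eqref{chain} of
$W'=\pi(W\otimes L)\pi^T$ satisfy $\Lambda_j\subset t\Lambda_0$ for some $j$.
\end{proposition}

\begin{proof}
By Theorem~\ref{lg} and Lemma~\ref{basic}\,(3), $W\otimes F^h$ is not full
for the henselization $F^h$ at some divisorial valuation. Choose a surjection
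$\pi\colon(F^h)^r\to(F^h)^{r'}$, with $r'$ minimal, such that
$W''=\pi(W\otimes F^h)\pi^T$ is not full. Then $r'\ge1$, and $\Phi(W'')=0$ by
minimality and Lemma~\ref{basic}\,(2). By (F3), $F^h$ is existentially closed
in its completion, so $\Phi$ remains zero over the completion.

Let $L\subset F^h$ be generated over $F$ by the entries of $\pi$. It has the
same value group, residue field and completion as $F^h$. Now apply
Lemma~\ref{lattice}.
\end{proof}

\section{Algorithms for the support and for testing duality}

A function field is given as the fraction field of $R[x]/\fp$. We use
standard effective commutative algebra over $R$: ideal membership, syzygies
and tests for primality. In particular, one can enumerate the prime ideals of
$R[x]$, the finite extensions of a function field, and their divisorial
valuations. For a divisorial valuation one can compute values, residues and
Smith normal forms.

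\begin{algorithm}\label{alg1}
Input: a function field $F$ and $W\subset S^2F^r$. Output: $\Phi(W)$.
\begin{enumerate}
\item If $r=0$ or $F=R(\sqrt{-1})$, return $F^r$. If $F=R$, compute $\Phi(W)$
by quantifier elimination.
\item Otherwise run the following two searches in parallel.
\begin{enumerate}
\item Search for a matrix $B$ over $F$ of rank $r$ with $BB^T\in W$. If one
is found, return $F^r$.
\item Search for $L$, a divisorial valuation, $\pi$ and $j$ as in
Proposition~\ref{certificate}. To compute the lattices \eqref{chain}, call
the algorithm over the residue field. If such data are found, put
$V_1=F^r\cap\ker\pi$ and return $\Phi(W\cap S^2V_1)$, computed by a further
call.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{face}
For every finitely generated extension $F$ of the real algebraic numbers,
Algorithm~\ref{alg1} terminates and returns $\Phi(W)$.
\end{theorem}

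\begin{proof}
Use induction on $(\dim F,r)$, ordered lexicographically. The residue fields
in (2b) are function fields of dimension $\dim F-1$, and $\dim V_1<r$. So all
recursive calls terminate and are correct. Search (2a) succeeds exactly when
$W$ is full. If $W$ is not full, (2b) succeeds by
Proposition~\ref{certificate}. Whenever (2b) succeeds, Lemma~\ref{lattice}
gives $\pi(\Phi(W))\subset\Phi(W')=0$. Hence $\Phi(W)\subset V_1$ and
$\Phi(W)=\Phi(W\cap S^2V_1)$.
\end{proof}

\begin{corollary}
Given symmetric matrices $A_0,\dots,A_s$ over $R[x]$, one can decide whether
there are rational functions $c_1,\dots,c_s\in\R(x)$ such that
$A_0+\sum c_iA_i$ is positive semidefinite at every point of $\R^n$ where the
$c_i$ are defined.
\end{corollary}

\begin{proof}
By Tarski's principle we may take $c_i\in R(x)$. By diagonalization and
Artin's theorem, the condition says that the matrix is a sum of squares over
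$R(x)$. Let $W$ consist of the block matrices
$\diag(c_0,\,c_0A_0+\sum c_iA_i)$. The answer is yes exactly when $\Phi(W)$
contains a vector with nonzero first coordinate.
\end{proof}

We return to the support. Each space $M_k\cap-M_k$ is defined by a first
order formula over $R$. By Tarski's principle it has a basis over $R$, with
certificates over $R$. It therefore suffices to compute the support of the
quadratic module generated in $A=R[x]$. For the rest of this section, $M$,
$I$ and $\fa$ refer to this ring.

On $A^{\ell+1}$ consider the form $Q(q,q')=\sum_{i=0}^\ell g_iq_iq_i'$, and
write $Q(q)=Q(q,q)$. Then $M$ is the sum of $I$ and the set of finite sums of
values $Q(q)$. Put
\[
 J=\{q\in A^{\ell+1}\mid -Q(q)\in M\}.
\]
Thus $J$ consists of the vectors that occur in some relation
$\sum_jQ(q^{(j)})\in I$.

\begin{lemma}\label{J}
$J$ is a submodule, and $\fa=I+\langle Q(q,q')\mid q,q'\in J\rangle$. If$\sum_jQ(q^{(j)})\in\fa$, then every $q^{(j)}$ lies in $J$.
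\end{lemma}

\begin{proof}
The first claim follows from $Q(aq)=a^2Q(q)$ and
\[
 -Q(q+q')=-2Q(q)-2Q(q')+Q(q-q').
\]
If a sum of elements of $M$ lies in $-M$, so does each summand. This gives
the last claim and the inclusion $\subset$. The inclusion $\supset$ follows
by polarization.
\end{proof}

Let $E=\langle e_1,\dots,e_s\rangle$ be a submodule with
$J\subset E\subset A^{\ell+1}$, and let $\fp$ be a prime of $A$. Write
$\bar e$ for the image of $e\in E$ in $V=E\otimes\kappa(\fp)$. Let
$W\subset S^2V$ be spanned by the tensors
$\sum G_{ab}\,\bar e_a\bar e_b^T$, where $G$ ranges over the symmetric
matrices over $A$ with
\[
 \textstyle\sum G_{ab}\,Q(e_a,e_b)\in I .
\]
Define the \emph{reduction of $E$ at $\fp$} by
\[
 \rho_\fp(E)=\{e\in E\mid\bar e\in\Phi(W)\}.
\]
It is computable by Theorem~\ref{face} and syzygy computations.

\begin{algorithm}\label{alg2}
Input: $g_i,h_j\in A$. Output: generators of $\fa$.
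\begin{enumerate}
\item Enumerate the primes of $A$ as $\fp_1,\fp_2,\dots$, with each prime
occurring infinitely often. Enumerate also the relations
$\sum_jQ(q^{(j)})\in I$. Put $E_0=A^{\ell+1}$.
\item For $i=1,2,\dots$ compute $E_i=\rho_{\fp_i}(E_{i-1})$ and the submodule
$J_i$ generated by the vectors in the first $i$ relations.
\item As soon as $E_i=J_i$, return the $h_j$ together with the $Q(e,e')$,
where $e,e'$ range over generators of $E_i$.
\end{enumerate}
\end{algorithm}

The next proposition shows that the modules $E_i$ contain $J$ and make
progress towards it. Its proof combines Hensel's lemma with a relation that
is already available, as in Scheiderer's work on local rings \cite{Sc}.

\begin{proposition}\label{progress}
We have $J\subset\rho_\fp(E)$. If $\fp$ is a minimal prime of the module
$E/J$, then $\rho_\fp(E)_\fp\ne E_\fp$.
\end{proposition}

\begin{proof}
In a relation $\sum Q(q^{(j)})\in I$, all $q^{(j)}$ lie in $J\subset E$.
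Expressing them through the $e_a$ shows that
$\sum\bar q^{(j)}(\bar q^{(j)})^T\in W$. This proves the first claim.

For the second, suppose that $\rho_\fp(E)_\fp=E_\fp$, so that $W$ is full.
Let $e_1',\dots,e_r'$ be a minimal generating set of $E_\fp$. Their images
form a basis of $V$. Expressing the $e_a$ through them, we obtain a symmetric
matrix $G$ over $A_\fp$ with
\[
 \textstyle\sum G_{ab}\,Q(e_a',e_b')\in I_\fp,\qquad
 G\equiv BB^T\pmod{\fp A_\fp},
\]
where $B$ has rank $r$ modulo $\fp$.

Since $\fp$ is minimal, $\fp^NE_\fp\subset J_\fp$ for some $N\ge1$. By
Lemma~\ref{J}, $\fp^{2N}Q(e_a',e_b')\subset\fa_\fp$. By Lemma~\ref{hensel},
applied to $A_\fp/\fp^{2N}A_\fp$, we may assume that $G\equiv BB^T$ modulo
$\fp^{2N}A_\fp$. The vectors $q^{(j)}=\sum_aB_{aj}e_a'$ then satisfy
$\sum Q(q^{(j)})\in\fa_\fp$, and they generate $E_\fp$ by Nakayama's lemma.

After multiplying them by a common element outside $\fp$, we have
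$q^{(j)}\in E$ and $\sum Q(q^{(j)})\in\fa$. Lemma~\ref{J} gives
$q^{(j)}\in J$. Hence $E_\fp=J_\fp$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We always have $J_i\subset J\subset E_i$. So if Algorithm~\ref{alg2} stops,
its output is correct by Lemma~\ref{J}. Since $J$ is finitely generated,
$J_i=J$ for large $i$.

The closed sets $\{\fp\mid(E_i/J)_\fp\ne0\}\subset\operatorname{Spec}A$
decrease with $i$, so they stabilize. Suppose that the limit is nonempty, and
let $\fp$ be a minimal prime in it. For large $i$, the length of
$(E_i/J)_\fp$ is finite and nonincreasing. By Proposition~\ref{progress} it
drops at every later occurrence of $\fp$ in the enumeration, which is
impossible. Hence $E_i=J$ for large $i$, and the algorithm stops.
\end{proof}

\section{Lower bounds for the support}

A function is \emph{elementary} if it is computable in time bounded by a
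tower of exponentials of fixed height. The class \textsc{Tower} consists of
the problems solvable in time bounded by a tower whose height is an
elementary function of the input length \cite{Sz}. Let $\delta(M)$ be the
least integer such that $M\cap-M$ is generated in degree at most $\delta(M)$.

\begin{theorem}\label{lower}
The following hold already for constraints with rational coefficients that
include $1-\sum x_i^2\ge0$ and whose feasible set is the unit ball of a
coordinate subspace.
\begin{enumerate}
\item Deciding whether $x_1\in M\cap-M$ is \textsc{Tower}-hard under
elementary reductions. In particular it cannot be done in elementary time.
\item $\delta(M)$ is not bounded by any elementary function of the input
length.
\item $\delta(M)$ is unbounded on a family in which $n,\ell,m$ and the
degrees of the constraints are fixed.
\end{enumerate}
\end{theorem}

As in the construction of Mayr and Meyer for ideals \cite{MM}, we build a
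relation $v=w^Nu$ with large $N$ recursively, and use it to run a counter
machine. In \cite{MM} each step squares $N$. Sums of squares allow each step
to exponentiate it.

A \emph{system} consists of auxiliary variables $z$, finitely many
homogeneous linear equations in unknowns $\sigma_1,\dots,\sigma_s$, and
finitely many linear forms in the $\sigma_i$, called outputs. All
coefficients lie in $\Q[x,z]$. It \emph{defines} a relation among polynomials
if the following holds for every further tuple of variables $y$: the tuples
over $\R[x,y]$ that satisfy the relation are exactly the outputs, restricted
to $z=0$, of the solutions in sums of squares of $\R[x,y,z]$.

We use the following operations, each at polynomial cost in size.
\begin{itemize}
\item Unconstrained polynomial unknowns are allowed, being differences of
sums of squares.
\item Definable relations are closed under conjunction and existential
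quantification. Take disjoint auxiliary variables $z,z'$, and equate shared
outputs modulo $\langle z,z'\rangle$.
\item Some of the variables $x$ may be set to zero, by declaring them
auxiliary.
\item One may require
$\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ to be a sum of
squares $\sum q_jq_j^T$ of polynomial vectors. Use new auxiliary variables
$z_1,z_2$ and the equation $\sigma=az_1^2+2bz_1z_2+cz_2^2$, and compare the
terms of degree two in $z_1,z_2$.
\end{itemize}

\begin{lemma}\label{encode}
Suppose that a system has one output, whose values in $\R[x]$ form a set
$D=-D$. Then one can write down in polynomial time constraints as in
Theorem~\ref{lower}, in variables $x,z,\eps_0,\dots,\eps_r$, such that $D$ is
the image of $(\fa:\eps_0)$ under $z=\eps=0$. Moreover $\eps_0\in\fa$ if and
only if $1\in D$.
\end{lemma}

\begin{proof}
Let the equations be $\sum_ia_{ij}\sigma_i=0$ for $1\le j\le r$, and let the
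output be $\sum_ia_{i0}\sigma_i$. Take the equalities $\eps_j\eps_{j'}=0$ and
$z_l\eps_0=0$, the inequalities $g_i=\sum_{j=0}^ra_{ij}\eps_j\ge0$, and the
ball constraint $g\ge0$ in all the variables. The feasible set is the unit
ball in $\eps=0$.

Let $u\in\R[x]$, and suppose $u\eps_0\equiv\sigma+\sigma'g+\sum\sigma_ig_i$
modulo $I$. Setting $\eps=0$ shows that $\sigma$ and $\sigma'$ vanish on the
open ball in that subspace. Being sums of squares, they lie in
$\langle\eps\rangle^2$. The terms linear in $\eps$ now show that $u\in D$.
The converse is immediate, so $u\eps_0\in M$ if and only if $u\in D$. Both
claims follow, because $z$ and $\eps$ lie in $(\fa:\eps_0)$.
\end{proof}

Let $P_N$ denote a system defining $v=w^Nu$, where $w$ is a variable that
occurs in the coefficients with degree at most two. Substituting $w+p$ for
$w$ and then setting $w=0$ defines $v=p^Nu$, for any rational polynomial $p$
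in other variables. The equation $(1+z)^Nu=u+zv$, with $z$ auxiliary, then
defines $v=Nu$.

\begin{lemma}\label{bounded}
Let $B=\R[x,y]$. Consider unknown polynomials in $B[t_1,t_2]$ of degree at
most $2N$ in $(t_1,t_2)$, subject to finitely many conditions of these kinds:
\begin{enumerate}
\item[(a)] a homogeneous linear equation whose coefficients are rational
polynomials in $x,t_1,t_2$ and $N$;
\item[(b)] $a'=a\circ\rho$, for a rational affine substitution $\rho$ of
$(t_1,t_2)$;
\item[(c)] a symmetric $2\times2$ matrix of unknowns is a sum of squares;
\item[(d)] $a=u$, where $u\in B$ is an output.
\end{enumerate}
From $P_N$ and these conditions one can construct in polynomial time a system
that defines the resulting relation among the outputs.
\end{lemma}

\begin{proof}
Take auxiliary variables $t=(t_0,t_1,t_2)$ and $s=(s_0,s_1,s_2)$. A
polynomial $\hat a\in B[t,s]$ lies in $\langle t\rangle^{2N}$ if and only if
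\[
 \begin{pmatrix}b&\hat a\\\hat a&(t_0^2+t_1^2+t_2^2)^{2N}c\end{pmatrix}
\]
is a sum of squares for some $b,c$. Indeed, if
$\sum q_j^2\in\langle t\rangle^{4N}$, then all
$q_j\in\langle t\rangle^{2N}$. For the converse take $c=1$ and expand the
lower right entry as a positive combination of the squares of all monomials
of degree $2N$. So membership in $\langle t\rangle^{2N}$, and likewise in
$\langle s\rangle^{2N}$, is definable.

Represent each unknown $a$ by an element $\hat a\in\langle t\rangle^{2N}$.
Its component of degree $2N$ in $(t,s)$ does not involve $s$, and we recover
$a$ from that component by setting $t_0=1$. Translate the conditions as
follows.

For (a), homogenize the coefficients to a common degree in $t$ and impose the
equation on the $\hat a$. For (b), let $\hat\rho$ be the homogenization of
$\rho$, and require some $b\in\langle s\rangle^{2N}$ with
\[
 b-\hat a\in\langle s-t\rangle,\qquad
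 b-\hat a'\in\langle s-\hat\rho(t)\rangle .
\]
For (c), impose the same condition on the $\hat a$. For (d), require
$\hat a=t_0^{2N}\hat u$, and output $\hat u$.

A solution of the original conditions gives a solution of the new ones by
homogenization. Conversely, take the components of degree $2N$ of a solution
of the new ones. They satisfy (a), (b) and (d), because all the equations and
ideals used are homogeneous in $(t,s)$. They satisfy (c), because the lowest
homogeneous component of a sum of squares is a sum of squares.
\end{proof}

The next step uses Khachiyan's repeated squaring SDP (see \cite{Ra}) together
with a dual chain of inequalities.

\begin{proposition}\label{power}
From $P_N$ one can construct a system $P_{2^{N+1}}$ in time polynomial in the
size of $P_N$.
\end{proposition}

\begin{proof}
Consider elements $u,v,a_0,\dots,a_N,b_0,\dots,b_N$ of $B=\R[w,y]$ with
\begin{equation}\label{ends}
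 a_0=w^2u,\qquad a_N=v,\qquad w^2b_0=v,\qquad b_N=u,
\end{equation}
such that the matrices
\begin{equation}\label{squaring}
 \begin{pmatrix}u&a_j\\a_j&a_{j+1}\end{pmatrix},\qquad
 \begin{pmatrix}b_{j+1}&b_j\\b_j&v\end{pmatrix}\qquad(0\le j<N)
\end{equation}
are sums of squares. Put $\phi_j=w^{2^{j+1}}$. Evaluating the two forms on
$(\phi_j,-1)$ gives the pointwise inequalities
\[
 a_{j+1}\ge2\phi_ja_j-\phi_{j+1}u,\qquad
 \phi_{j+1}b_{j+1}\ge2\phi_jb_j-v .
\]
By induction, $a_j\ge\phi_ju$ and $\phi_jb_j\ge v$. At $j=N$ this gives
$v=\phi_Nu$. Conversely, if $u$ is a sum of squares and $v=\phi_Nu$, then
$a_j=\phi_ju$ and $b_j=(\phi_N/\phi_j)u$ satisfy all the conditions. Taking
differences of two such pairs $(u,v)$ gives the relation $v=\phi_Nu$ for
arbitrary $u$.

It remains to express \eqref{ends} and \eqref{squaring} by a fixed list of
conditions as in Lemma~\ref{bounded}. Independence of $t_2$ is a condition of
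kind (b). Interpolate the sequences by polynomials $a(t_1)$ and $b(t_1)$.
Then \eqref{ends} becomes divisibility of certain polynomials by $t_1$ or by
$t_1-N$.

A polynomial $e(t_1)$ of degree at most $2N$ vanishes at $0,\dots,N-1$ if and
only if $e=\Omega(t_1,t_1)$ for some $\Omega$ of degree at most $2N$ with
\[
 (t_1-N+1)\,\Omega(t_1+1,t_2)=(t_1+1)\,\Omega(t_1,t_2).
\]
Indeed, substituting $t_1=-1,0,\dots,N-2$ gives $\Omega(j,t_2)=0$ for
$0\le j<N$. Conversely, if $e=\omega e'$ with
$\omega=t_1(t_1-1)\cdots(t_1-N+1)$, take $\Omega=\omega(t_1)e'(t_2)$.

We can therefore require that
\[
 \begin{pmatrix}u&a(t_1)\\a(t_1)&a(t_1+1)\end{pmatrix}\quad\text{and}\quad
 \begin{pmatrix}b(t_1+1)&b(t_1)\\b(t_1)&v\end{pmatrix}
\]
agree at $t_1=0,\dots,N-1$ with sums of squares of degree at most $2N$. This
is equivalent to \eqref{squaring}, as one sees by interpolating with the
squares of the Lagrange polynomials. The variable $w$ enters the new system
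only through \eqref{ends}, so it has degree at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $N_0=1$ and $N_{i+1}=2^{N_i+1}$. By Proposition~\ref{power}, $P_{N_i}$
can be constructed in time elementary in $i$.

(1) Fix a language in \textsc{Tower}. By Minsky's simulation \cite{Mi}, an
input word yields in elementary time an integer $i$ and a deterministic
two-counter machine, started with empty counters, with the following
property. If the word is in the language, the machine halts and its counters
never exceed $N_i$. Otherwise it never halts.

For each nonhalting state $p$ take an unknown $a_p\in\R[t_1,t_2]$ of degree
at most $2N_i$. Regard its coefficient at $t_1^{n_1}t_2^{n_2}$ as a weight
$\mu(\gamma)$ on the configuration $\gamma=(p,n_1,n_2)$. For all nonhalting
$\gamma$ require
\begin{equation}\label{flow}
 \mu(\gamma)-\sum_{\gamma'\to\gamma}\mu(\gamma')=
 \begin{cases}u&\text{if $\gamma$ is initial,}\\0&\text{otherwise.}\end{cases}
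\end{equation}
These are conditions as in Lemma~\ref{bounded}, with one equation for each
state. An increment of counter $j$ sends $t_ja_p$ to the next state. For a
test of counter $j$, write $a_p=a_p|_{t_j=0}+t_ja_p'$. The first term goes to
the zero branch, and $a_p'$ goes to the decrementing branch.

If the machine halts, every $u\in\R$ occurs: put weight $u$ on each
nonhalting configuration of the run. If it does not halt, sum \eqref{flow}
over the configurations from which the machine never halts. This set contains
the initial configuration and is closed under successors and predecessors, so
the sum gives $u=0$. Hence the set of outputs is $\R$ in the first case and
$\{0\}$ in the second. Apply Lemma~\ref{encode} and rename $\eps_0$ as $x_1$.

(2) By Hermann's bound \cite{He}, $(\fa:\eps_0)$ is generated in degree
bounded by an elementary function of $\delta(M)$ and the number of variables.
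The same then holds for the ideal $D$ of Lemma~\ref{encode}. The output $v$
of $P_{N_i}$ gives $D=\langle w^{N_i}\rangle$, which proves (2).

(3) Let $p_1=x_1^2+x_2^2$ and $p_2=x_1^2+2x_2^2$. For rational $c>1$, let
$D_c^+$ consist of the $a\in\R[x_1,x_2]$ such that
\[
 \begin{pmatrix}cp_1a&b\\b&cp_2a\end{pmatrix}\quad\text{and}\quad
 \begin{pmatrix}p_1b&p_1p_2a\\p_1p_2a&p_2b\end{pmatrix}
\]
are sums of squares for some $b$. These matrices are everywhere positive
semidefinite exactly when
\begin{equation}\label{approx}
 0\le\sqrt{p_1p_2}\,a\le b\le c\sqrt{p_1p_2}\,a .
\end{equation}
Uniform approximation of $\sqrt{cp_2}$ on the unit circle by forms of even
degree gives a solution of \eqref{approx} with $a$ a power of $p_1$. By
Artin's theorem, multiplying $a$ and $b$ by a suitable nonzero square makes
both matrices sums of squares. So $D_c^+\ne\{0\}$.

If $a\ne0$ and $b$ satisfy \eqref{approx}, so do their lowest homogeneous
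components. Suppose that the degrees of these components could stay bounded
along a sequence $c\to1$. After normalizing and passing to a limit, we would
obtain nonzero forms with $b^2=p_1p_2a^2$, which is impossible. Hence
$D_c=D_c^+-D_c^+$ is nonzero, and the least order at the origin of its
elements tends to infinity as $c\to1$. The systems defining $D_c$ differ only
in the coefficient $c$. Lemma~\ref{encode} and Hermann's bound now give (3).
\end{proof}

\begin{remark}
We have proved no upper bound on the running time of Algorithm~\ref{alg2}.
Also, Theorem~\ref{lower} concerns the support itself. It does not show that
the special question \eqref{marshall} requires non-elementary time.
\end{remark}

\end{document}
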